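# A Short Proof that Stochastic Deterministic Linear Languages Are Identifiable with Probability One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic deterministic linear grammars go beyond the regular languages, yet can be learned from positive examples. According to a theorem of de la Higuera and Oncina, the structure of their canonical form can be identified in the limit with probability one from independent examples, in time polynomial in the size of the sample. The probabilities can also be identified when they are rational. We give a short, self-contained proof. Our learner is the definition of the canonical grammar, applied to the empirical distribution with equality replaced by closeness. Its convergence follows from one moment estimate and the continuity of one operation. We also show that the bound originally claimed for the number of non-terminals of the canonical grammar is false, and we replace it by a bound polynomial in the total size of the target grammar.

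## 1 Introduction

Nested dependencies, as in $\{a^nb^n\}$ or the palindromes, are out of reach of finite automata, and few classes of grammars that express them are known to be efficiently learnable. When only positive examples are available, a natural assumption is that they are drawn independently from a stochastic grammar. The learner should then, with probability one, settle on a correct grammar after finitely many examples.

For deterministic stochastic automata this is achieved by state merging [CO94, CO99], and rational probabilities can be recovered exactly [dlHT00]. De la Higuera and Oncina introduced a canonical form for deterministic linear grammars [dlHO02]. They then combined the two lines of work into an identification theorem for *stochastic deterministic linear* (SDL) grammars [dlHO03], which is the result we reprove.

Their proof describes a learner with three oracles and then simulates each oracle from the sample. It needs auxiliary "tail" functions to recover the rules, statistical tests at every prefix of the sample, a schedule of confidence levels, and results from two other papers.

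We use none of this. The canonical grammar is obtained by iterating one operation on distributions: delete a first letter, then delete the longest common suffix of what remains. A sample is itself a distribution, so the same construction can be run on it. The operation preserves approximation, and hence the run on the sample eventually repeats the finite run on the target. The class of languages, the canonical grammar and the learning criterion are those of [dlHO03]. The structure is identified for arbitrary real probabilities, and the probabilities are identified exactly when they are rational. As in [dlHO03], time is measured against the size of the sample, and no bound on the number of examples is claimed.

One assertion of [dlHO03] has to be corrected. Theorem 1(2) there states that the canonical grammar has at most one non-terminal more than the target. Example 1 below shows that a target with three non-terminals can have a canonical grammar with arbitrarily many. The original proof that the canonical grammar is finite fails at the same step. We therefore give a new proof of finiteness, and we show that the canonical grammar is polynomial in the total size of the target.

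Several ingredients come from elsewhere. Clark and Thollard [CT04], following [RST98], compare empirical suffix distributions in the supremum norm. Denis, Esposito and Habrard [DEH06] use a single tolerance of the form $n^{-c}$, followed by rounding. Our moment estimate is the one in Cantelli's proof of the strong law of large numbers. The split into a periodic and a non-periodic case in the appendix is familiar from work on longest common prefixes [LPS18].

Section 2 fixes the notation, Section 3 presents the canonical form, and Section 4 proves the identification theorem. The combinatorial proofs for Section 3 are in the appendix.

## 2 Definitions

### 2.1 Languages and Grammars

Let $\Sigma$ be a finite ordered alphabet and $\lambda$ the empty string. The longest common suffix of a non-empty set $A\subseteq\Sigma^*$ is written $\operatorname{lcs}A$. Two strings are *comparable* if one is a suffix of the other.

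A *deterministic linear grammar* has a finite set $V$ of non-terminals, a start symbol $S\in V$, and rules of the forms $X\to\lambda$ and $X\to aYw$, where $X,Y\in V$, $a\in\Sigma$ and $w\in\Sigma^*$. For each pair $(X,a)$ there is at most one rule $X\to aYw$. The *size* of the grammar is
$$N=|V|+\sum_{X\to aYw}|aw|.$$

### 2.2 Stochastic Languages

A *stochastic language* $K$ is a probability distribution on $\Sigma^*$. We write $u\in K$ when $K(u)>0$, and we put
$$K(A)=\sum_{u\in A}K(u),\qquad \|K-K'\|=\sup_u|K(u)-K'(u)|.$$

An *SDL grammar* $G$ is a deterministic linear grammar whose rules carry positive probabilities $p$, summing to one at each non-terminal. It defines functions $L_X$, for $X\in V$, by one equation per rule:
$$L_X(\lambda)=p(X\to\lambda),\qquad L_X(avw)=p(X\to aYw)\,L_Y(v)\quad(v\in\Sigma^*).\tag{1}$$
On all other strings $L_X$ is zero. By induction on length, these equations have exactly one solution.

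As in [dlHO03], target grammars have no useless symbols. A derivation is then a finite Markov chain that can reach termination from every state, so each $L_X$ is a stochastic language. We call $L=L_S$ an *SDL language*.

## 3 A Canonical Form for SDL Grammars

**Definition 1 (Advanced form [dlHO03]).** An SDL grammar is *advanced* if:

1. $w=\operatorname{lcs}\{u:au\in L_X\}$ for every rule $X\to aYw$;
2. every non-terminal is accessible and generates some string;
3. distinct non-terminals generate distinct stochastic languages.

**Definition 2 (Reduced quotient).** Let $K$ be a stochastic language. If $K(a\Sigma^*)>0$, put
$$r(K,a)=\operatorname{lcs}\{u:au\in K\},\qquad K^a(u)=\frac{K(a\,u\,r(K,a))}{K(a\Sigma^*)}.\tag{2}$$
Otherwise $K^a$ is undefined. Put $K^\lambda=K$ and $K^{xa}=(K^x)^a$.

Every string of $K$ that begins with $a$ has the form $a\,u\,r(K,a)$, so $K^a$ is a stochastic language. In [dlHO03], $L^x$ is called $\mathrm{CSF}_L(x)$.

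In the rest of this section $L$ is generated by an SDL grammar $G$ of size $N$.

**Proposition 1.** *There are finitely many distinct languages $L^x$. If the probabilities of $G$ are rational, so are all the numbers $L^x(u)$.*

The proof is in Section 6.1.

**Definition 3 (Canonical grammar [dlHO03]).** The non-terminals of $G_L$ are the languages $L^x$, and its start symbol is $L$. A non-terminal $K$ has the rule $K\to\lambda$ with probability $K(\lambda)$, and the rules $K\to a\,K^a\,r(K,a)$ with probabilities $K(a\Sigma^*)$. Rules of probability zero are omitted.

**Theorem 1.** *$G_L$ is an advanced SDL grammar that generates $L$. If the probabilities of $G$ are rational, so are those of $G_L$.*

*Proof.* The grammar is finite by Proposition 1, and its probabilities sum to one at each non-terminal. By (2), assigning to each non-terminal $K$ the language $K$ solves the equations (1) of $G_L$. Hence $K$ generates $K$. In particular $G_L$ generates $L$, and the three conditions of Definition 1 hold by construction. Rationality follows from Proposition 1, since $K(a\Sigma^*)=K(a\,u\,r(K,a))/K^a(u)$ for any $u\in K^a$. ∎

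The next two statements concern the size of $G_L$. Neither is needed for learning.

**Example 1.** Give any positive probabilities to the grammar
$$S\to\lambda\mid aY\mid bZa^m,\qquad Y\to aS,\qquad Z\to\lambda .$$
For $0\le j\le m$, the strings of $L^{a^j}$ form the set
$$(aa)^*\ \cup\ a^{j\bmod 2}(aa)^*\,b\,a^{m-j}.$$
This is clear for $j=0$. For $j<m$, deleting an initial $a$ leaves $a(aa)^*\cup a^{(j+1)\bmod 2}(aa)^*ba^{m-j}$. The longest common suffix of this set is $a$, and deleting it gives the case $j+1$.

These $m+1$ sets are distinct. So $G_L$ has at least $m+1$ non-terminals, although $|V|=3$. For $m\ge4$ this refutes the bound $|V|+1$ of [dlHO03, Theorem 1(2)].

**Proposition 2.** *$G_L$ has at most $9N^3$ non-terminals, and $|r(K,a)|\le 2N$ in each of its rules.*

The proof is in Section 6.2.

## 4 Learning SDL Grammars

Algorithm 1 carries out Definition 3, treating two languages as equal when they are within distance $\varepsilon$. In particular, Build$(L,0)$ stops and returns $G_L$.

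**Algorithm 1.** Build$(K,\varepsilon)$

```
Q := the list with the single entry K, which is the start symbol
for each entry M of Q in turn, including those appended below, do
    if M(λ) > 0 then add the rule M → λ with probability M(λ)
    for each letter a with M(aΣ*) > 0, in order, do
        if some entry of Q is at distance ≤ ε from M^a
            then M' := the first such entry
            else M' := M^a; append M' to Q
        add the rule M → a M' r(M,a) with probability M(aΣ*)
```

Let the examples be drawn independently from $L$, let $D_n$ be the empirical distribution of the first $n$, and put $\varepsilon_n=n^{-1/5}$.

**The learner** computes Build$(D_n,\varepsilon_n)$. It then rounds each probability to a fraction in $]0,1]$ that lies within $\varepsilon_n$ of it and has the least possible denominator, breaking ties downwards. It keeps the rounded values if they sum to one at every non-terminal, and the unrounded values otherwise.

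**Definition 4.** A sequence of stochastic languages $K_n$, defined for large $n$, *tracks* $K$ if:

- (a) for large $n$, every string of $K_n$ is a string of $K$;
- (b) $\|K_n-K\|=o(\varepsilon_n)$;
- (c) $K_n(x\Sigma^*t)-K(x\Sigma^*t)=o(\varepsilon_n)$ for each fixed pair of strings $x,t$.

**Lemma 1.** *With probability one, $D_n$ tracks $L$.*

*Proof.* Condition (a) holds almost surely. For $A\subseteq\Sigma^*$, the quantity $n(D_n(A)-L(A))$ is a sum of $n$ independent centred variables whose second and fourth moments are at most $L(A)$. Expanding its fourth power gives
$$\mathbb E\,(D_n(A)-L(A))^4\le\frac{nL(A)+3n(n-1)L(A)^2}{n^4}\le\frac{3L(A)}{n^2}.$$
So for any family $\mathcal A$ of disjoint sets of strings,
$$\mathbb E\sum_{n\ge1}\ \sum_{A\in\mathcal A}\left(\frac{D_n(A)-L(A)}{\varepsilon_n}\right)^4\le3\sum_{n\ge1}n^{-6/5}<\infty .$$
The inner sum therefore tends to zero almost surely. The family of all singletons gives (b). The countably many one-set families $\{x\Sigma^*t\}$ give (c). ∎

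No further probabilistic argument is needed.

**Lemma 2.** *Let $K_n$ track $K$, and let $a\in\Sigma$. For large $n$, $K_n^a$ is defined if and only if $K^a$ is. In that case $r(K_n,a)=r(K,a)$ for large $n$, and $K_n^a$ tracks $K^a$.*

*Proof.* If $K^a$ is undefined, so is $K_n^a$, by (a).

Otherwise, among the finite non-empty subsets of $\{u:au\in K\}$, choose one, $F$, whose longest common suffix is shortest. Adding a string to $F$ cannot shorten this suffix, so it equals $r=r(K,a)$. By (a) and (b), for large $n$,
$$F\subseteq\{u:au\in K_n\}\subseteq\{u:au\in K\}.$$
Hence $K_n^a$ is defined and $r(K_n,a)=r$. For every set $A$ we then have
$$K_n^a(A)=\frac{K_n(aAr)}{K_n(a\Sigma^*)},\qquad K^a(A)=\frac{K(aAr)}{K(a\Sigma^*)}.$$
This gives (a). The denominators differ by $o(\varepsilon_n)$, and the second is a positive constant. The numerators differ by $o(\varepsilon_n)$, both uniformly over singletons $A$ and for each fixed $A=x\Sigma^*t$. This gives (b) and (c). ∎

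**Theorem 2 (Identification).** *The learner runs in time polynomial in the size of the sample. For every SDL language $L$, with probability one, the following hold for all but finitely many $n$.*

1. *The output has exactly the non-terminals, start symbol and rules of $G_L$, up to renaming.*
2. *Each of its probabilities is within $2n^{-1/5}$ of the corresponding probability of $G_L$.*
3. *If $L$ has an SDL grammar with rational probabilities, the output is exactly $G_L$, up to renaming.*

*Proof. Time.* Let $\ell$ be $n$ plus the total length of the examples. Each language computed is $D_n^x$ for a different prefix $x$ of an example, so there are at most $\ell$ of them. Each is stored as a list of at most $n$ factors of examples, and its probabilities have denominators at most $n$. Thus there are at most $\ell$ reduced quotients and $\ell^2$ distances to compute, each in polynomial time. The test $d\le\varepsilon_n$ is the rational test $nd^5\le1$. A probability is a candidate for its own rounding, so rounding it requires a search through at most $n^2$ fractions.

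*Structure.* By Lemma 1 we may assume that $D_n$ tracks $L$. If $K_n$ tracks $K$ and $M_n$ tracks $M$, then for large $n$
$$\|K_n-M_n\|\le\varepsilon_n\iff K=M.\tag{3}$$
Indeed, the distance is $o(\varepsilon_n)$ if $K=M$, and it has a positive limit otherwise.

Now follow the run of Build$(L,0)$ step by step. We claim that, for large $n$, Build$(D_n,\varepsilon_n)$ takes the same steps, and that each entry of its list tracks the entry in the same position of the exact list. This holds initially. Suppose it holds when an entry $M$, tracked by $M_n$, is treated. For large $n$:

- by (a) and (b), both runs add a $\lambda$-rule or neither does;
- by Lemma 2, both consider the same letters $a$ and find the same suffixes, and $M_n^a$ tracks $M^a$;
- by (3), both select the same position in the list, or both append.

The exact run has finitely many steps, so one threshold on $n$ serves for all of them. This proves assertion 1.

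*Probabilities.* By (b) and (c), each unrounded probability has error $o(\varepsilon_n)$. Rounding adds at most $\varepsilon_n$, which proves assertion 2.

Under the hypothesis of assertion 3, each probability of $G_L$ is a fraction $c/d$, by Theorem 1. Every other fraction with denominator at most $d$ is at distance at least $1/d^2$ from it. For large $n$, therefore, $c/d$ is the only such fraction within $\varepsilon_n$ of the estimate. All rounded values are then correct, so they sum to one at each non-terminal and are kept. ∎

## 5 Discussion and Conclusion

The identification theorem rests on three facts: a target has finitely many reduced quotients, the sample tracks the target, and reduced quotients preserve tracking. Only the first concerns grammars.

Deleting suffixes from the sample at each step is what makes Section 4 short. It also avoids a difficulty in the simulation of the oracles in [dlHO03], which works with the ordinary quotients $x^{-1}L$. Take $S\to aSa\mid\lambda$, for which $L^a=L$. The longest common suffix of $a^{-1}L$ is $a$ and that of $(aa)^{-1}L$ is $\lambda$, so the formula for the rule suffix in Lemma 1 of that paper is undefined. Moreover, the test in its Definition 9, as printed, separates the equivalent prefixes $\lambda$ and $a$, because $\lambda\in L$ and $a\notin L$. Equivalence (3), applied to $D_n^x$ and $D_n^y$, provides the eventually correct test that its Theorem 2 calls for.

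We have not tried to optimize the exponent in Proposition 2. It would be interesting to know the true worst-case size of the canonical grammar.

## 6 Appendix

### 6.1 Proof of Proposition 1

The argument in [dlHO03, Proposition 4] assumes that deleting the longest common suffix of $K$ beforehand does not change $K^a$. This fails when the strings of $K$ are $a$ and $aa$. We use the following invariant instead. The sign $\propto$ means equality up to a positive factor independent of $u$.

**Definition 5.** A stochastic language $K$ is the *cut* of $X\in V$ *at* $z\in\Sigma^*$ if $z$ is comparable with every string of $L_X$ and $K(u)\propto L_X(uz)$.

**Lemma 3.** *Let $K$ be the cut of $X$ at $z$, let $K^a$ be defined, and put $r=r(K,a)$. Then $G$ has a rule $X\to aYw$, we have $rz=z'w$ for some $z'$, and $K^a$ is the cut of $Y$ at $z'$.*

*Proof.* Some string of $L_X$ begins with $a$, so the rule exists. Consider the strings $vw$ with $v\in L_Y$. Each $avw$ is comparable with $z$. So those $vw$ that are shorter than $z$ are suffixes of $z$, and the others are exactly the strings $uz$ with $au\in K$.

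The latter form a non-empty set with longest common suffix $rz$. They all end in $w$, so $rz=z'w$ for some $z'$. Every $vw$ is thus comparable with $z'w$, and so every $v\in L_Y$ is comparable with $z'$. Finally,
$$K^a(u)\propto K(aur)\propto L_X(aurz)=L_X(auz'w)\propto L_Y(uz').\qquad∎$$

Call $X$ *recursive* if it has a *loop*, that is, a derivation $X\xrightarrow{*}yXs$ with $y\neq\lambda$.

**Lemma 4.** *A recursive non-terminal $X$ has finitely many cuts.*

*Proof. Case 1: $L_X$ contains two incomparable strings $v,v'$.* Let $z$ be comparable with both. If $v$ were a suffix of $z$, it would be comparable with $v'$. So $z$ is a suffix of $v$, which leaves finitely many choices.

*Case 2: the strings of $L_X$ are pairwise comparable.* Fix a loop $X\xrightarrow{*}yXs$, of probability $\pi>0$. By (1), $L_X(yvs)=\pi L_X(v)$ for all $v\in\Sigma^*$. Let $e$ be the shortest string of $L_X$, so that every string of $L_X$ has the form $ge$. We claim that
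$$ge\in L_X\ \Longrightarrow\ gy=yg.\tag{4}$$
Take $k=|g|+1$. The strings $y^kes^k$ and $y^kges^k$ belong to $L_X$ and are comparable, so $y^k$ is a suffix of $y^kg$. Since $|yg|\le|y^k|$, the string $yg$ is a suffix of $y^k$. Then $yg$ and $gy$ are suffixes of $y^{k+1}$ of the same length, which proves (4).

In particular $yes=he$, where $h\ne\lambda$ commutes with $y$. It follows that
$$L_X(ghe)=\pi L_X(ge)\qquad\text{for every }g\in\Sigma^*.\tag{5}$$
Indeed, if $g$ commutes with $y$, then $ghe=gyes=y(ge)s$. If it does not, neither does $gh$, and both sides vanish by (4).

Let $K$ be the cut at $z$, with $|z|\ge|he|$. Since $he\in L_X$, we can write $z=z_1he$. By (5), $K(u)\propto L_X(uz_1e)$. The string $z_1e$ is therefore a suffix of a string of $L_X$, and so is comparable with all of them. Hence $K$ is also the cut at the shorter string $z_1e$. Repeating this, every cut of $X$ is a cut at a string shorter than $he$. ∎

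*Proof of Proposition 1.* The language $L$ is the cut of $S$ at $\lambda$. Suppose that $L^x$ is defined, with $x=a_1\cdots a_k$. Lemma 3 gives a derivation through non-terminals $S=X_0,X_1,\dots,X_k$ such that $L^{a_1\cdots a_i}$ is a cut of $X_i$. If $k\ge|V|$, two of the last $|V|+1$ non-terminals coincide, and that non-terminal is recursive.

So every $L^x$ is obtained by at most $|V|$ reduced quotients, either from $L$ or from a cut of a recursive non-terminal. By Lemma 4 there are finitely many possibilities.

For rationality, note that the cut of $X$ at $z$ gives $u$ the probability
$$L_X(uz)\Big/\Big(1-\sum_{|v|<|z|}L_X(v)\Big).\qquad∎$$

### 6.2 Proof of Proposition 2

We keep track of lengths in Section 6.1. A loop is *simple* if it rewrites no non-terminal twice, in which case it emits at most $N$ letters. The derivation of a string longer than $N$ repeats a rule, so it contains a simple loop. Deleting this loop gives:

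> (P) If $v\in L_Y$ and $|v|>N$, there is $v'\in L_Y$ with $|v|-N\le|v'|<|v|$.

**Lemma 5.** *Let $X$ be recursive. If the strings of $L_X$ of length at most $7N^2$ are pairwise comparable, then all strings of $L_X$ are.*

*Proof.* Take a simple loop $X\xrightarrow{*}yXs$ and a shortest $e\in L_X$, so that $|ys|\le N$ and $|e|\le N$. We show by induction on length that every $v\in L_X$ has the form $ge$ with $gy=yg$. This suffices, because any such $g$ is a suffix of all large powers of $y$.

If $|v|\le3N$, then $v=ge$, and the proof of (4) applies: it compares strings of length at most $(3N+1)N+3N\le7N^2$. In particular $yes=he$ with $hy=yh$.

Let $|v|>3N$. If the derivation of $v$ starts with the loop, induction gives $v=y(ge)s=ghe$, as required.

Otherwise the derivation follows a proper initial part of the loop, emitting a proper prefix $y'$ of $y$ on the left, and then applies a different rule. The rules used so far are distinct, so they emit at most $N$ letters. The last one therefore has the form $Z\to aZ'w$, and by determinism $y'a$ is not a prefix of $y$. Applying (P) to the string derived from $Z'$ gives a string $v'\in L_X$ that begins with $y'a$ and satisfies $2N<|v'|<|v|$. By induction $v'=ge$ with $gy=yg$ and $|g|>N\ge|y|$. So $v'$ begins with $y$, a contradiction. ∎

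*Proof of Proposition 2.* Every cut of a recursive non-terminal is a cut at a string of length at most $7N^2$. In Case 1 of Lemma 4 this follows from Lemma 5. In Case 2 it follows by choosing a simple loop, for then $|he|\le2N$.

In Lemma 3, $z'$ is a suffix of every $v\in L_Y$ with $|vw|\ge|z|$. By (P), the shortest such $v$ has length at most $|z|+N$. Hence
$$|z'|\le|z|+N\qquad\text{and}\qquad|r|=|z'|+|w|-|z|\le2N.$$

By the proof of Proposition 1, every $L^x$ is therefore a cut at a string $z$ with $|z|\le7N^2+|V|N\le8N^2$. A cut of $X$ at $z$ is determined by $X$ and $|z|$, since $L_X$ has strings of length at least $|z|$ and they all end in $z$. So $G_L$ has at most $|V|(8N^2+1)\le9N^3$ non-terminals. ∎
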